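# Streett Games with Costs: One Classical Game and Exact Memory Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fijalkow and Zimmermann solve a Streett game with costs with $n$ vertices and $d$ pairs by solving linearly many classical Streett games with $2d$ pairs. They place the memory needed by the first player between $d!$ and $2^d(2d)!$.

We show that one classical game with $d+1$ pairs, on an arena larger by a factor $2^{O(d)}$, suffices. This saves a factor $n$ and lowers the dependence of the running time on $d$ from $(d!)^2\,2^{O(d)}$ to $d!\,2^{O(d)}$. We also determine the worst-case memory on finite arenas exactly. The first player needs $\lfloor e\cdot d!\rfloor-1$ states in general and $d\,2^{d-1}$ states in finitary Streett games. The second player needs $2^d$ states in the bounded variant.

Finally, we prove that solving parity games with one cost function for each of $d$ odd colors is EXPTIME-complete, which was left open, and that the first player needs exactly $2^{d-1}$ states in the worst case.

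## 1. Introduction

Liveness conditions ask that requests be answered, but they say nothing about what is spent while a request waits. Chatterjee, Henzinger, and Horn [CHH09] introduced finitary conditions, which ask for some bound on the waiting time. Fijalkow and Zimmermann [FZ14] replaced time by costs on the edges of a finite arena. Their conditions contain both the classical and the finitary parity and Streett conditions.

The most general games of [FZ14] are Streett games with costs. There are $d$ kinds of requests, each with its own responses and its own cost function. Player 0 wins a play if, for some bound, almost all requests are answered within that bound. For $n$ vertices and $m$ edges, [FZ14, Theorem 6.1] solves these games in time $O(n\cdot T(2^dn,2^dm,2d))$, where $T$ is the running time of a solver for classical Streett games. The accompanying strategies for Player 0 have $2^d(2d)!$ states, against a lower bound of $d!$. Thus, in both time and memory, the known price of adding costs is roughly a second factor $d!$.

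We show that this factor can be removed. Our first result (Theorem 3.1) reduces a Streett game with costs to a single Streett game with $d+1$ pairs. Combined with the solver of Hausmann, Jurdziński, and Piterman [HJP26], it gives the running time
$$d!\cdot 2^{O(d)}\cdot m\,n^{1+\eta}\qquad\text{for every fixed }\eta>0 .$$
The same solver used in [FZ14] gives $(d!)^2\cdot2^{O(d)}\cdot m\,n^{2+\eta}$. Our bound matches that solver's bound for games without costs up to the factor $2^{O(d)}$. For parity games with costs, the construction replaces the $n$ solver calls of [FZ14] by one call on an arena of the same order of size.

Our second result (Theorem 4.1) closes the gaps in the memory bounds for Streett games noted in [FZ14]. In the worst case Player 0 needs exactly
$$\lfloor e\cdot d!\rfloor-1\;=\;1,\ 4,\ 15,\ 64,\ 325,\ \dots$$
states. So costs multiply the classical requirement $d!$ by less than $e$, but for $d\ge 2$ they do increase it. One edge of positive cost is enough to attain the bound. We also obtain the exact values $d\,2^{d-1}$ for Player 0 in finitary Streett games and $2^d$ for Player 1 in bounded Streett games, with or without costs.

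Our third result (Theorem 5.1) concerns parity games with one cost function per odd color. The conclusion of [FZ14] places them between PSPACE and EXPTIME and poses the problem of closing this gap. We prove EXPTIME-completeness and determine the memory of Player 0 exactly.

Several later works are close to ours. Mogavero, Murano, and Sorrentino [MMS15] reduce parity games with costs to one parity game. Weinert and Zimmermann [WZ17] treat parity and Streett games with a prescribed cost bound. Both allow pending requests to be discarded, and limit how often this happens by a counter stored in the arena. We use the same idea, but replace the counter by one pair or one color. Classical Streett games with $d$ pairs are solvable with a dependence $(d!)^{1+o(1)}$ on $d$ [MST24, HJP26]. Time $2^{o(d\log d)}n^{O(1)}$ is impossible under the Exponential Time Hypothesis [CJK+22, CPP+23], and this lower bound carries over to games with costs. Recent preprints give polynomial-time algorithms for parity games (see [Com26] and the references there). None of our proofs depends on those algorithms.

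Our upper bounds on memory use a variant of the index appearance record (see [BLV96]). They also use an idea of [FZ14, Lemma 3.7]: Player 0 may act as if more requests were open, provided she still wins. Our lower bounds build on the games of [DJW97, Hor05], in which one player announces an order and the other exploits an inversion. For request-response games, the round-robin memory goes back to [WHT03], and near-optimal memory bounds appear in [CHH11]. In the finitary case we therefore claim only the matching lower bound as new. Storing a tape in open requests is also an idea from [CHH11]. Our contribution there is a way to overwrite the tape when responses are nested.

Section 2 fixes the definitions. Section 3 gives the reduction, Section 4 the memory bounds for Streett games, and Section 5 the results on parity games with multiple cost functions.

## 2. Definitions

Let $[d]=\{1,\dots,d\}$, where $d\ge1$. An *arena* $\mathcal A=(V,V_0,V_1,E)$ is a finite directed graph without dead ends in which Player $i$ moves at $V_i$. It has $n$ vertices and $m\ge n$ edges. Plays, strategies, winning regions $W_i$, and attractors are as usual. To *solve* a game is to compute its winning regions. A winning strategy is *uniform* if it wins from the whole winning region.

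A *finite-state strategy* consists of a finite set $M$ of states and functions $\mathrm{Init}$, $\mathrm{Upd}$, and $\mathrm{Nxt}$. Along a play $\rho$, its states are $\mu_0=\mathrm{Init}(\rho_0)$ and $\mu_{t+1}=\mathrm{Upd}(\mu_t,\rho_{t+1})$, and it moves to $\mathrm{Nxt}(\rho_t,\mu_t)$. This is the model of [FZ14].

We use two classical facts. Streett games are determined by finite-state strategies [BL69]. Parity games are determined by uniform positional strategies [EJ91], and by subdividing edges this also holds when the colors are on edges.

### 2.1. Winning Conditions

Fix pairs $(Q_c,P_c)_{c\in[d]}$ of subsets of $V$ and cost functions $\mathrm{Cst}_c\colon E\to\{0,1\}$. An edge with $\mathrm{Cst}_c=1$ is a *$c$-increment*. A visit to $Q_c$ is a *$c$-request*. It is *answered* by the first visit to $P_c$ at the same or a later position. Its *cost* is the number of $c$-increments in between.

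- The *Streett condition* requires that almost all requests are answered.
- The *cost-Streett condition* requires a bound $b$ such that almost all requests are answered with cost at most $b$.
- The *bounded cost-Streett condition* requires in addition that, for every $c$, no unanswered $c$-request is followed by infinitely many $c$-increments. As in [FZ14, Section 6], this requirement is imposed pair by pair.

The last two conditions define *Streett games with costs* and *bounded Streett games with costs*. The former condition is prefix-independent, and the latter is closed under taking suffixes. If every edge is a $c$-increment for every $c$, we obtain *finitary* and *bounded Streett games*.

A *parity game with multiple cost functions* is the special case given by a coloring $\Omega\colon V\to\{0,\dots,2d\}$, with
$$Q_c=\Omega^{-1}(2c-1),\qquad P_c=\{v\mid \Omega(v)\ge 2c\text{ and }\Omega(v)\text{ is even}\}.$$
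If all cost functions coincide, it is a *parity game with costs*.

### 2.2. Open Requests

For $S\subseteq[d]$ and $v\in V$, let
$$S\circ v=(S\cup\{c\mid v\in Q_c\})\setminus\{c\mid v\in P_c\}.$$
The *open sets* of a play $\rho$ are $O_0=\emptyset\circ\rho_0$ and $O_{t+1}=O_t\circ\rho_{t+1}$. We call $c$ *open* at position $t$ if $c\in O_t$, and *closed* otherwise.

More generally, start from any set $S_0$ and put $S_{t+1}=S_t\circ\rho_{t+1}$. Step $t$ *charges* $c$ if $c\in S_t$ and $(\rho_t,\rho_{t+1})$ is a $c$-increment. We call $\rho$ *fair from $S_0$* if, for every $c$ that lies in almost all $S_t$, the play has only finitely many $c$-requests and $c$-increments. Fairness from $S_0$ implies fairness from every subset of $S_0$, and it is equivalent to fairness of $\rho_t\rho_{t+1}\cdots$ from $S_t$.

A play is *fair* if it is fair from $O_0$. This is the relaxation called SCRR in [FZ14]. We include the short proofs of the properties we need.

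**Lemma 2.1.** Let $A$ and $B$ be sets of edges in a graph with $N$ vertices. Suppose every infinite path with infinitely many $A$-edges has infinitely many $B$-edges. Then a path without $B$-edges has at most $N$ $A$-edges.

*Proof.* Otherwise two $A$-edges of the path have the same source. Repeating the cycle between them contradicts the assumption. ∎

**Lemma 2.2.**

1. A play is fair from $S_0$ if and only if, for every $c$ such that $P_c$ is visited finitely often, there are finitely many $c$-requests and finitely many steps charging $c$.
2. Every play satisfying the bounded cost-Streett condition is fair.
3. A finite-state strategy for Player 0 whose plays from $v$ are all fair wins the bounded game from $v$.

*Proof.* (1) If $c$ lies in almost all $S_t$, then $P_c$ is visited finitely often and almost all $c$-increments charge $c$. If $P_c$ is visited finitely often and $c$ does not lie in almost all $S_t$, then it lies in only finitely many. In that case it is requested and charged finitely often.

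(2) If $c$ lies in almost all $O_t$, then some $c$-request is unanswered, and so are all later ones. Hence there are finitely many $c$-increments and $c$-requests.

(3) Consider the finite graph of triples (vertex, memory state, open set) reachable under the strategy. By (1), Lemma 2.1 applies to the edges charging $c$ and the edges entering $P_c$. So the number of $c$-increments taken while a $c$-request waits is bounded by a constant. By (1) again, almost all requests are answered. ∎

## 3. Solving Games with Costs via a Single Classical Game

In this section we prove the following theorem. Let $k$ be the number of distinct cost functions. Let $n'$ be the number of distinct pairs (target of an edge, cost vector of that edge), or $n$ if that is larger. Then $n'\le\min(m,2^kn)$. In the normal form assumed in [FZ14], where the costs of an edge depend only on its target, $n'=n$.

**Theorem 3.1.**

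1. A Streett game with costs with $d$ pairs can be solved by solving one Streett game with $d+1$ pairs, at most $3\cdot2^dn'$ vertices, and at most $4\cdot2^dm$ edges. For the bounded variant, $d$ pairs suffice.
2. A parity game with $k$ distinct cost functions can be solved by solving one parity game with colors in $\{0,\dots,2d+1\}$, at most $3Kn'$ vertices, and at most $4Km$ edges, where $K=(d/k+1)^k$. For $k=1$, this game has $O(dn)$ vertices and $O(dm)$ edges.

Two ideas are involved. An increment taken while $c$ is open is treated as another $c$-request, so no second pair for $c$ is needed. And Player 0 may forget all open requests, but only finitely often, so no iteration is needed.

Given a Streett game with costs $\mathcal G$, we define a game $\mathcal H$ with three kinds of vertices:

- vertices $(v,S)$ with $S\subseteq[d]$, owned by the owner of $v$;
- vertices $(v,S,R)$ with $R\subseteq S$, owned by Player 0;
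- vertices $f_v$, whose only successor is $(v,\emptyset\circ v)$.

For every edge $(u,v)$ and every $S$, there is an edge from $(u,S)$ to $(v,S,R)$, where $R=\{c\in S\mid \mathrm{Cst}_c(u,v)=1\}$. We keep only the triples that arise in this way. From $(v,S,R)$, Player 0 either moves to $(v,S\circ v)$ or *forgets* by moving to $f_v$.

The Streett pairs of $\mathcal H$ are
$$Q'_c=\{(v,S)\mid v\in Q_c\}\cup\{(v,S,R)\mid c\in R\},\qquad P'_c=\{(v,S)\mid v\in P_c\}$$
for $c\in[d]$, together with the pair $(\{f_v\mid v\in V\},\emptyset)$.

**Lemma 3.2.** If Player $i$ wins $\mathcal H$ from $(v,\emptyset\circ v)$, then Player $i$ wins $\mathcal G$ from $v$.

*Proof.* Let $i=0$. Player 0 plays in $\mathcal G$ by simulating a finite-state winning strategy for $\mathcal H$. Apply Lemma 2.1 to the reachable part of the product of $\mathcal H$ with this strategy. It yields a number $N$ such that every consistent path avoiding $P'_c$ enters $Q'_c$ at most $N$ times.

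The simulated play forgets only finitely often. Consider a $c$-request raised after the last such move. Until it is answered, $c$ stays in the set $S$, so every $c$-increment causes a visit to $Q'_c$. If the request is answered, its cost is therefore at most $N$. Since $Q'_c$ contains all copies of $Q_c$, almost all requests are answered. So Player 0 wins.

Let $i=1$. We adapt the restarting strategy of [FZ14, Lemma 4.1]. Player 1 simulates a winning strategy for $\mathcal H$ and makes the decisions at the triples himself, on behalf of Player 0. The play is divided into phases $1,2,\dots$. In phase $j$, he forgets as soon as some request raised in this phase has accumulated cost $j$. The next phase starts at the current position.

If there are infinitely many phases, then phase $j$ contains a request that is unanswered or has cost at least $j$. So Player 1 wins.

Otherwise the simulated play violates some pair $c\in[d]$. Thus $P_c$ is visited finitely often and $Q'_c$ infinitely often. Suppose that $c\in R$ holds infinitely often. The last phase began with a set of the form $\emptyset\circ u$, so it contains an unanswered $c$-request followed by infinitely many $c$-increments. This would have started another phase. Hence $Q_c$ is visited infinitely often, infinitely many requests are unanswered, and Player 1 wins. ∎

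*Proof of Theorem 3.1.* (1) As $\mathcal H$ is determined, Lemma 3.2 gives the winning regions of $\mathcal G$. There are at most $2^dn'$ triples, which yields the size bounds.

For the bounded variant, delete the vertices $f_v$ and the last pair. By Lemma 2.2(1), the remaining pairs express fairness. By Lemma 2.2(2) and (3) and finite-state determinacy, the winners are again preserved.

(2) Color $(v,S)$ by $\Omega(v)$ and $f_v$ by $2d+1$. Color $(v,S,R)$ by $2\max R-1$, or by $0$ if $R=\emptyset$. Since $P'_1\supseteq\dots\supseteq P'_d$, the Streett condition of $\mathcal H$ is the max-parity condition of this coloring.

Partition $[d]$ into $k$ classes according to the cost functions. The *signature* of $S$ lists the largest element of $S$ in each class, if there is one. With class sizes $d_1,\dots,d_k$, there are $\prod_j(d_j+1)\le K$ signatures.

The map $S\mapsto S\circ v$ adds one element or deletes an initial segment of $[d]$. Hence the signature of $S$ and the edge $(u,v)$ determine both the signature of $S\circ v$ and $\max R$. Replace each $S$ by its signature and each $R$ by its maximum. This identifies only vertices with the same owner, the same color and, up to identification, the same successors. So it preserves the winners. The quotient can be built directly and has the stated size. ∎

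**Corollary 3.3.** For every fixed $\eta>0$, (bounded) Streett games with costs can be solved in time $d!\cdot2^{O(d)}\cdot m\,n^{1+\eta}$.

*Proof.* By [HJP26], Streett games with $h$ pairs can be solved in time $O(m\,h\log(h)\,h!\,|U(n,h)|)$. Here $U(n,h)$ is the universal tree of [JL17], which has height $h$ and at most $2n\binom{\lceil\log_2 n\rceil+h+1}{h}$ leaves. The binomial theorem gives $\binom{L+h}{h}\le 2^{\eta L}(1-2^{-\eta})^{-h}$. So the time is $h!\,2^{O(h)}mn^{1+\eta}$. Now apply Theorem 3.1(1) with $n'\le2^dn$. ∎

## 4. Memory Requirements in Streett Games with Costs

We say that a player *needs exactly $s$ states* in a class of games if two things hold. The player has a uniform winning strategy with at most $s$ states in every game of the class. And in some game of the class, there is a vertex in the player's winning region from which no strategy with fewer states wins.

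**Theorem 4.1.** Consider games with $d\ge1$ pairs.

1. In Streett games with costs, and in their bounded variant, Player 0 needs exactly $\lfloor e\cdot d!\rfloor-1$ states.
2. In finitary Streett games, and in bounded Streett games, Player 0 needs exactly $d\,2^{d-1}$ states.
3. In bounded Streett games, with or without costs, Player 1 needs exactly $2^d$ states.

All lower bounds are attained on arenas of size $O(d^3)$.

### 4.1. Upper Bounds

The upper bound in (3) is proved in [FZ14, Section 6], so we consider Player 0. Call $(M,\mathrm{Upd},\mathrm{Nxt})$ *robust* for a bounded game if, for every $v\in W_0$ and every $\mu\in M$, it wins from $v$ when started in state $\mathrm{Upd}(\mu,v)$.

**Lemma 4.2.** Suppose that the bounded game has a robust strategy with $s$ states in every subarena of $\mathcal A$. Then Player 0 has uniform winning strategies with $s$ states in both the bounded and the unbounded game on $\mathcal A$.

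*Proof.* In both games we set $\mathrm{Init}(v)=\mathrm{Upd}(\mu^*,v)$ for a fixed state $\mu^*$. This settles the bounded game.

For the unbounded game, we use the following decomposition [FZ14, Algorithm 1 and Section 6]. Let $\mathcal A_0=\mathcal A$. Let $X_j$ be the winning region of Player 0 in the bounded game on $\mathcal A_{j-1}$, let $Y_j$ be her attractor of $X_j$ in $\mathcal A_{j-1}$, and let $\mathcal A_j=\mathcal A_{j-1}\setminus Y_j$. Then her winning region in the unbounded game is $\bigcup_jY_j$.

Take robust strategies for the arenas $\mathcal A_{j-1}$, all with the same set of states. On $X_j$, use the update and next-move functions of the $j$-th one. On $Y_j\setminus X_j$, leave the state unchanged and follow a positional attractor strategy.

The bounded condition is closed under suffixes, so a winning strategy never lets the play leave $X_j$ within $\mathcal A_{j-1}$. Consequently the index $j$ of the current set $Y_j$ never increases, and every play eventually stays in one $X_j$. From then on it follows the $j$-th strategy from a state of the form $\mathrm{Upd}(\mu,v)$. By robustness, this suffix satisfies the bounded condition. So the play satisfies the cost-Streett condition. ∎

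A *tracker* consists of a finite set $N$ and maps $\delta\colon N\times V\to N$ and $\mathrm{set}\colon N\to2^{[d]}$ such that
$$\mathrm{set}(\delta(\nu,v))=\mathrm{set}(\nu)\circ v$$
and exactly one state $\bot$ has an empty set. It induces a game on $V\times N$, with edges from $(u,\nu)$ to $(v,\delta(\nu,v))$ for $(u,v)\in E$. Player 0 wins a play from $(v,\nu)$ if its projection to $V$ is fair from $\mathrm{set}(\nu)$.

Let $Z$ be her winning region in this game. It has two properties:

- If $(v,\nu)\in Z$ and $\mathrm{set}(\nu')\subseteq\mathrm{set}(\nu)$, then $(v,\nu')\in Z$.
- If she wins the bounded game from $v$, then $(v,\delta(\bot,v))\in Z$, by Lemma 2.2(2).

The tracker is *positional* if she has a uniform positional winning strategy $\sigma$ in this game. We then write $\sigma(v,\nu)$ for the vertex of $\mathcal A$ that it selects. The next lemma shows that the state $\bot$ never has to be stored.

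**Lemma 4.3.** A positional tracker with $s+1\ge2$ states yields a robust strategy with $s$ states.

*Proof.* Let $M=N\setminus\{\bot\}$ and fix $\mu^*\in M$. Taking the first case that applies, define
$$\mathrm{Upd}(\mu,v)=\begin{cases}\delta(\mu,v)&\text{if }\delta(\mu,v)\ne\bot\text{ and }(v,\delta(\mu,v))\in Z,\\ \delta(\bot,v)&\text{if }\delta(\bot,v)\neq\bot,\\ \mu^*&\text{otherwise.}\end{cases}$$
Let $D(v,\mu)=\mu$ if $(v,\mu)\in Z$, and $D(v,\mu)=\bot$ otherwise. Put $\mathrm{Nxt}(v,\mu)=\sigma(v,D(v,\mu))$. Inspection of the three cases shows:

$(*)$ If $(v,\delta(\bot,v))\in Z$ and $\nu=D(v,\mathrm{Upd}(\mu,v))$, then $(v,\nu)\in Z$ and $\mathrm{set}(\nu)\supseteq\emptyset\circ v$.

Let $\rho$ be a consistent play from $\rho_0\in W_0$, started in a state of the form $\mathrm{Upd}(\mu,\rho_0)$. Let $\mu_t$ be its states and $\nu_t=D(\rho_t,\mu_t)$. The premise of $(*)$ holds at $\rho_0$. If $(\rho_t,\nu_t)\in Z$, then $(\rho_{t+1},\delta(\nu_t,\rho_{t+1}))\in Z$, so the premise holds at $\rho_{t+1}$. Hence $(*)$ applies at every position.

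Call step $t$ *regular* if $\nu_t\ne\bot$ and $\delta(\nu_t,\rho_{t+1})\ne\bot$. In a regular step, $\nu_t=\mu_t$ and thus $\nu_{t+1}=\delta(\nu_t,\rho_{t+1})$. In an irregular step,
$$\mathrm{set}(\nu_t)\circ\rho_{t+1}\subseteq\emptyset\circ\rho_{t+1}\subseteq\mathrm{set}(\nu_{t+1}).$$
By induction, $O_t\subseteq\mathrm{set}(\nu_t)$ for all $t$.

At an irregular step, $O_t$ or $O_{t+1}$ is therefore empty. If there are infinitely many such steps, $\rho$ is fair. Otherwise, from some position $t$ on, the pairs $(\rho_t,\nu_t)$ form a play consistent with $\sigma$ that starts in $Z$. This suffix is fair from $\mathrm{set}(\nu_t)\supseteq O_t$, so again $\rho$ is fair. Lemma 2.2(3) completes the proof. ∎

**Lemma 4.4.** There is always a positional tracker with $\lfloor e\cdot d!\rfloor$ states. If every edge is a $c$-increment for every $c$, there is one with $d\,2^{d-1}+1$ states.

*Proof.* A *record* is a repetition-free sequence over $[d]$, and its set is the set of its entries. There are $\sum_{j=0}^d d!/j!=\lfloor e\cdot d!\rfloor$ records. To obtain $\delta(\pi,v)$, delete from $\pi$ all $c$ with $v\in P_c$. Then append the missing elements of $\mathrm{set}(\pi)\circ v$ in increasing order. So a record lists the open requests from oldest to youngest.

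Consider the edge from $(u,\pi)$ to $(v,\delta(\pi,v))$. Let $a$ be the first position of $\pi$ holding some $c$ with $v\in P_c$. Let $b$ be the first position holding some $c$ with $v\in Q_c$ or $\mathrm{Cst}_c(u,v)=1$. Both default to $d+1$. Color the edge by $\min(2a,2b+1)$. We claim that a play is fair from its initial set if and only if the least color seen infinitely often is even. Positionality then follows.

Let $C$ be the set of elements that occur in almost all records of the play, and let $\ell=|C|$. Every other element is absent infinitely often and can only re-enter at the end. So eventually $C$ fills the first $\ell$ positions, and $a>\ell$.

If the play is not fair, then $b\le\ell$ infinitely often, and the least recurring color is odd. If it is fair, then eventually $b>\ell$, so all colors are at least $2\ell+2$. There are two cases.

- The record is longer than $\ell$ infinitely often. Each entry at position $\ell+1$ stays there until it is deleted, so the color $2\ell+2$ recurs.
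- The record eventually has length $\ell$. Then eventually $a=b=d+1$, and the color is $2d+2$.

This proves the claim.

For the second statement, use $\bot$ and the pairs $(S,x)$ with $x\in S$. The pointer $x$ stays in place while it belongs to the new set. Otherwise it advances to the cyclically next element of the new set. On leaving $\bot$, it is placed on the least element.

As all edges are increments, a play is fair exactly if no element stays in the set forever. The pointer cannot move past an element that stays forever. So fairness holds exactly if, infinitely often, the pointer moves or the state is $\bot$. This is a Büchi condition, hence positional. ∎

Lemmas 4.2–4.4 prove the upper bounds in Theorem 4.1(1) and (2).

### 4.2. Lower Bounds

In the arenas below, *answer $A$* denotes a vertex that lies in $P_c$ exactly for $c\in A$ and in no $Q_c$. The vertex *request $A$* is defined symmetrically. All other vertices lie in no $Q_c$ and no $P_c$.

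Plays consist of *rounds*, each starting at a vertex called the *hub*. In a round, one player makes a sequence of declarations. After each of them, the opponent either passes or interrupts the round. Given a finite-state strategy of the declaring player, the state at the hub determines all the declarations that would be made if the opponent kept passing. We call them the *script* of that state. A strategy with $s$ states has at most $s$ scripts.

For $d=1$, the lower bounds for Player 0 are trivial.

**Lemma 4.5.** For $d\ge2$, there is an arena of size $O(d^2)$ with a single increment edge and with a vertex from which the following holds. Player 0 wins the bounded game, but no strategy with fewer than $\lfloor e\cdot d!\rfloor-1$ states wins even the unbounded game.

*Proof.* The play starts with a *setup*: answer $[d]$, let Player 1 choose for each $c$ whether to request $c$, and go to the hub.

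A round runs through the two-element subsets of $[d]$ in a fixed order. For each of them, Player 0 declares one of the five records $\alpha$ over that subset. Player 1 passes or interrupts in one of three ways.

- **Challenge** an element $c$ of the subset that is missing from $\alpha$: answer $[d]\setminus\{c\}$ and go to a waiting vertex. There he may take a self-loop as often as he likes before moving to the setup.
- **Drop**, if $\alpha$ contains both elements: answer one of them, request the other, and go to the hub.
- **Renew**, if $\alpha=yz$: answer $y$, request $\{y,z\}$, and go to the hub.

If he passes throughout, the play moves to the setup. The self-loop is an increment for all pairs, and there are no other increments.

*Player 0 wins the bounded game.* She always declares the restriction of the true record. Then nothing is open at the waiting vertex, so no request ever incurs any cost. If the setup recurs, or the play stays at the waiting vertex, all requests are answered.

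Otherwise, eventually every round ends with a drop or a renewal. A drop shrinks the open set at the hub and a renewal preserves it, so eventually there are only renewals. Suppose $c$ is requested infinitely often but answered finitely often. Then $c$ eventually occurs only in the role of $z$, and does so infinitely often. Each time, an entry preceding $c$ in the record is moved behind it. No entry is ever inserted before $c$, so this is impossible.

*She needs many states.* A script *fits* a nonempty record $\pi$ if it declares the restriction of $\pi$ on every two-element set that meets $\mathrm{set}(\pi)$.

A script fits at most one nonempty record. Indeed, suppose it fits $\pi$ and $\pi'$. If $c\in\mathrm{set}(\pi')\setminus\mathrm{set}(\pi)$, pick $c'\in\mathrm{set}(\pi)$. The set $\{c,c'\}$ meets both records, and their restrictions to it differ, a contradiction. So the two records have the same entries. They also order any two entries in the same way, so they are equal.

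Now fix a strategy with fewer than $\lfloor e\cdot d!\rfloor-1$ states. Some nonempty record $\pi$ is fitted by none of its scripts. Let $S=\mathrm{set}(\pi)$. Player 1 requests $S$ in every setup. In every round he waits for a two-element set meeting $S$ on which $\alpha$ differs from the restriction of $\pi$, and acts as follows.

1. If $\alpha$ omits an element of $S$ in that set, he challenges it. In the $j$-th challenge he takes the self-loop $j$ times.
2. Otherwise, if $\alpha$ contains some $y\notin S$, it also contains some $z\in S$. He drops, answering $y$ and requesting $z$.
3. Otherwise, $\alpha=yz$ with $y,z\in S$, and $z$ precedes $y$ in $\pi$. He renews.

The open set at the hub is always $S$. The $j$-th challenge makes a request raised since the last setup cost at least $j$. So Player 1 wins if there are infinitely many challenges.

Otherwise, let $z^*$ be the first element of $\pi$ that plays the role of $z$ infinitely often. It is requested infinitely often. After the last setup, it is answered only in rounds whose $z$ precedes $z^*$ in $\pi$, and there are finitely many of these. So Player 1 wins again. ∎

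**Lemma 4.6.** For $d\ge2$, there is an arena of size $O(d^3)$ in which all edges are increments, with a vertex from which the following holds. Player 0 wins the bounded Streett game, but no strategy with fewer than $d\,2^{d-1}$ states wins even the finitary Streett game.

*Proof.* Modify the previous arena as follows.

- Every edge is an increment for every pair.
- The setup ends with one compulsory request of Player 1's choice.
- At the hub, Player 0 first *names* some $x\in[d]$, which the arena stores during the round.
- Declarations are subsets of the current two-element set. They must contain $x$ if that set does.
- Renewal is possible only after a declaration $\{x,z\}$. It answers $x$ and requests $\{x,z\}$.

The open set at the hub is never empty. Player 0 names the oldest open request and declares truthfully. A challenge, or a round of passes, then answers everything within a bounded number of steps. Between two setups there are fewer than $d$ drops. Each renewal answers the oldest request. So every request is answered within $2d$ rounds, and hence within a bounded number of steps.

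For $x\in S$, a script *fits* $(S,x)$ if it names $x$ and declares the intersection with $S$ on every two-element set meeting $S$. As before, a script fits at most one such pair. With fewer than $d\,2^{d-1}$ states, some pair $(S,x)$ is fitted by no script.

Player 1 keeps $S$ open at the hub. If the current script errs on a set meeting $S$, he challenges or drops as in cases 1 and 2 above. Otherwise it names some $x'\ne x$. Its declaration on $\{x,x'\}$ contains $x'$ and is correct, so $x'\in S$ and the declaration is $\{x,x'\}$. He renews there.

Infinitely many challenges again produce unbounded costs. If there are finitely many, then $x$ is answered finitely often. If in addition there are infinitely many renewals, then $x$ is requested infinitely often. If not, then eventually there are only drops, so no element of $S$ is answered while some element of $S$ is requested infinitely often. Player 1 wins in each case. ∎

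**Lemma 4.7.** For $d\ge1$, there is a bounded Streett game with $d$ pairs and an arena of size $O(d)$ in which Player 1 wins from some vertex, but not with fewer than $2^d$ states.

*Proof.* The play starts in a gadget where Player 0 decides, for each $c$, whether to *refresh* $c$, that is, to answer $c$ and then request it. The gadget leads to the hub.

In a round, Player 1 declares each $c\in[d]$ in turn to be open or closed.

- If Player 0 interrupts after "$c$ is open", the play enters a sink that answers $[d]\setminus\{c\}$.
- If she interrupts after "$c$ is closed", then $c$ is requested and the play returns to the gadget.
- If she passes throughout, the play enters a sink that requests $1$.

If Player 1 declares truthfully, the open set at the hub grows strictly with each return. So the play reaches a sink, and there some request stays unanswered. Thus he wins.

A strategy with fewer than $2^d$ states misses some set $S$, in the sense that no script declares exactly $S$ to be open. Player 0 refreshes exactly $S$ in each visit to the gadget, and interrupts at the first declaration that disagrees with $S$. The open set at the hub is always $S$. If some $c\notin S$ is declared open, the sink answers everything. If this never happens, the gadget is visited again and again, and every request is answered within $O(d)$ steps. So she wins. ∎

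This completes the proof of Theorem 4.1.

## 5. Parity Games with Multiple Cost Functions

In this section the responses are nested, while the cost functions are arbitrary. By Theorem 3.1(2), any fixed number of distinct cost functions allows a polynomial-time reduction to parity games. Without such a restriction we obtain the following.

**Theorem 5.1.** Consider parity games with multiple cost functions, in the bounded or the unbounded variant.

1. Deciding whether Player 0 wins from a given vertex is EXPTIME-complete.
2. With $d$ odd colors, Player 0 needs exactly $2^{d-1}$ states.

Both lower bounds use the same test. For each $c$, there is a vertex $w_c$ of Player 1 with color $0$, a self-loop, and an edge back to the start of the game. The self-loop is the only $c$-increment of the arena, and it is not an increment for any other pair. The start has color $2d$, so it answers everything. To *challenge* $c$ is to move to $w_c$. Auxiliary vertices have color $0$. We use two observations.

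- **(a)** If only closed pairs are challenged, no request ever incurs any cost. The bounded condition then holds as soon as almost all requests are answered.
- **(b)** Suppose Player 1 challenges open pairs infinitely often and takes the loop $j$ times in the $j$-th challenge. Then the unbounded condition is violated.

### 5.1. Computational Complexity

Membership in EXPTIME follows from Corollary 3.3. For hardness we simulate an alternating machine and store its tape in open requests. The obstacle is that a response also answers all smaller requests, so a single cell cannot be overwritten. We therefore copy the whole tape in every step. If the target is chosen by a binary counter, $L+1$ copies of the tape suffice for $2^L$ steps.

*Proof of Theorem 5.1(1).* By [CKS81], some EXPTIME-complete language is accepted by an alternating Turing machine with the following properties. On a given input, it uses $s$ tape cells and halts on every branch in fewer than $2^L$ steps, where $s$ and $L$ are polynomial in the input length. Every non-halting state has two transitions for each tape symbol, indexed by a bit $\beta$.

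The pairs of the game are the triples $(r,p,a)$, where $r\in\{0,\dots,L\}$ is a *register*, $p\in[s]$ is a cell, and $a$ is a tape symbol. We number them so that lower registers come first. Then for each $r$, some even color answers exactly the pairs of the registers below $r$.

After the start vertex, the play requests $(0,p,a_p)$ for every $p$, where $a_1\cdots a_s$ is the initial tape. It then reaches the vertex $(q_0,1,0)$. In general, a vertex $(q,h,r)$ stands for state $q$, head position $h$, and a tape stored in register $r$. If $q$ is accepting, the play enters a sink of color $0$. If $q$ is rejecting, it enters a sink of color $1$. Otherwise it continues as follows.

1. The bit $\beta$ is chosen by Player 0 if $q$ is existential, and by Player 1 if $q$ is universal. Then Player 0 chooses a register $r'$.
2. For $p=1,\dots,s$, Player 0 declares a symbol $a$. Player 1 either challenges $(r,p,a')$ for some $a'\ne a$, or accepts. If he accepts, $(r',p,\tilde a)$ is requested. Here $\tilde a=a$ for $p\ne h$. For $p=h$, it is the symbol written by transition $\beta$ of $(q,a)$.
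3. All registers below $r'$ are answered. The play moves to $(q',h',r')$, where $q'$ and $h'$ are given by that transition. If $h'\notin[s]$, it moves to the rejecting sink instead.

The arena has to store only $q,h,r,\beta,r',p$ and two symbols. So it can be built in polynomial time.

*If the machine accepts, Player 0 wins the bounded game.* She follows an accepting strategy of the machine and declares the true symbols. Number the configurations since the last start by $t=1,2,\dots$, so that $t\le 2^L$. She stores configuration $t$ in register $\lambda(t)$, the position of the lowest $1$ in the binary expansion of $t$. Note that $\lambda(1)=0$.

We claim that at configuration $t$:

- the open pairs of register $\lambda(t)$ are exactly those describing the tape;
- register $r$ has no open pair whenever bit $r$ of $t$ is $0$.

This is true for $t=1$. The position $\lambda(t+1)$ is the lowest $0$ of $t$. So this register is empty and differs from $\lambda(t)$, and step 2 fills it with exactly the new tape. Step 3 empties all lower registers. The higher registers, like the higher bits, are unchanged. This proves the claim.

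Register $\lambda(t)$ is not modified during step 2, so only closed pairs can be challenged. The play returns to the start infinitely often, stays in some $w_c$, or ends in the accepting sink. In the first case all requests are answered, and in the other two there are only finitely many. By (a), Player 0 wins.

*If the machine rejects, Player 1 wins the unbounded game.* He follows a rejecting strategy of the machine. He challenges the first false declaration, using the true symbol, and loops as in (b).

Whichever registers Player 0 chooses, the following holds at $(q,h,r)$: the pairs of register $r$ that describe the true tape are open, possibly along with others. Indeed, they were requested in the preceding step 2 or after the start, and since then only lower registers have been answered. They stay open during the next step 2, where nothing is answered.

So every challenge concerns an open pair. If there are infinitely many challenges, he wins by (b). Otherwise the last simulation is faithful and reaches the rejecting sink, where infinitely many requests are unanswered.

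The bounded condition implies the unbounded one, so the reduction is correct for both variants. ∎

### 5.2. Memory Requirements

*Proof of Theorem 5.1(2).* For the upper bound, take the tracker $N=2^{[d]}$ with $\delta(S,v)=S\circ v$. Color a step into $v$ by the maximum of $\Omega(v)$ and the numbers $2c-1$ for all charged $c$. By Lemma 2.2(1) and the nesting of the sets $P_c$, fairness is the max-parity condition of this coloring. So the tracker is positional. Let $Z$ and $\sigma$ be as in Section 4.1.

We build a robust strategy on $M=2^{[d-1]}$, which does not store whether $d$ is open. Define
$$\mathrm{Upd}(T,v)=\begin{cases}(T\circ v)\setminus\{d\}&\text{if }(v,T\circ v)\in Z,\\(\emptyset\circ v)\setminus\{d\}&\text{otherwise.}\end{cases}$$
Let $D(v,T)=T\cup\{d\}$ if $(v,T\cup\{d\})\in Z$, and $D(v,T)=T$ otherwise. Put $\mathrm{Nxt}(v,T)=\sigma(v,D(v,T))$. Whenever $(v,U)\in Z$, the set $D(v,U\setminus\{d\})$ is $U$ or $U\cup\{d\}$, and it is winning at $v$.

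Consider a consistent play $\rho$ from $W_0$ with states $T_t$, where $T_0=\mathrm{Upd}(T,\rho_0)$ for some $T$. Let $S_t=D(\rho_t,T_t)$. Then $(\rho_0,S_0)\in Z$ and $S_0\supseteq O_0$.

If $(\rho_t,S_t)\in Z$, then $U=S_t\circ\rho_{t+1}$ is winning at $\rho_{t+1}$, and so is its subset $T_t\circ\rho_{t+1}$. Hence $T_{t+1}=U\setminus\{d\}$, and $S_{t+1}$ is winning and equal to $U$ or $U\cup\{d\}$. In particular, $O_t\subseteq S_t$ for all $t$.

If $P_d$ is visited infinitely often, every request is answered, so $\rho$ is fair. Otherwise $d$ is eventually never removed, so it is added only finitely often. Then a suffix of $(\rho_t,S_t)_t$ is a play consistent with $\sigma$, and again $\rho$ is fair. Lemmas 2.2(3) and 4.2 give the upper bound.

For the lower bound, let $d\ge2$. After the start vertex, $d$ is requested, Player 1 chooses a subset of $[d-1]$ to request, and the play reaches a hub. In a round, Player 0 declares each $c<d$ to be open or closed.

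- After "$c$ is closed", Player 1 may challenge $c$.
- After "$c$ is open", he may visit color $2c$, request $d$ and any set of pairs smaller than $c$, and return to the hub.
- If he passes throughout, the play returns to the start.

Suppose Player 0 declares truthfully. Every interruption of the second kind decreases $\sum 2^c$, where the sum ranges over the open $c<d$ at the hub. So the play returns to the start infinitely often or stays in some $w_c$. By (a), she wins the bounded game.

A strategy with fewer than $2^{d-1}$ states misses some $S\subseteq[d-1]$, in the sense that no script declares exactly $S$ to be open. Player 1 keeps $S\cup\{d\}$ open at the hub and interrupts at a declaration that disagrees with $S$. If $c\in S$ is declared closed, he challenges it and loops as in (b). If $c\notin S$ is declared open, he visits color $2c$ and requests $d$ and the elements of $S$ below $c$.

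With infinitely many challenges, he wins by (b). Otherwise $d$ is requested infinitely often and answered finitely often. So the strategy loses even the unbounded game. ∎

## 6. Conclusion

We reduced Streett games with costs to a single classical game with one additional pair, and we showed that parity games with multiple cost functions are EXPTIME-complete. Table 1 collects the worst-case memory requirements for $d$ pairs, or $d$ odd colors. All entries in its last column are exact.

| winning condition | player | [FZ14] | this paper |
|---|---|---|---|
| (bounded) cost-Streett | 0 | between $d!$ and $2^d(2d)!$ | $\lfloor e\cdot d!\rfloor-1$ |
| finitary or bounded Streett | 0 | exponential | $d\,2^{d-1}$ |
| bounded (cost-)Streett | 1 | between $2^{\lfloor d/2\rfloor}$ and $2^d$ | $2^d$ |
| (bounded) parity, multiple cost functions | 0 | exponential | $2^{d-1}$ |

*Table 1. Memory requirements.*

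Two questions remain. First, Theorems 4.1(1) and 5.1(2) treat independent and totally ordered responses. We do not know the exact memory when the sets $P_c$ are ordered by an arbitrary partial order. Second, for parity games with one cost function, our reduction still enlarges the arena by a factor of order $d$. It would be interesting to know whether one parity game of linear size suffices.
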